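# Unsupervised Selection among Arbitrary Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a question of Ordentlich (2013). An unknown word of length $n$ is sent through a known memoryless channel, and two arbitrary denoisers are given. Is there a denoiser whose expected loss is asymptotically no worse than that of the better one, for every clean word? Ordentlich showed that there is for the binary symmetric channel. We show that in general there is not: on an invertible ternary channel, an excess Hamming loss of $1/16$ is unavoidable at every length.

The answer is positive for every invertible channel with a *Dominant Output* (DO) property, which all binary-input channels and all strictly positive channels have. Under DO, a polynomial-time algorithm competes with $K$ denoisers whenever $\log K=o(\sqrt n)$, and this threshold is sharp. For squared loss on noisy binary-input or strictly positive channels, the minimax regret has exact order $\min\{1,\log K/\sqrt n\}$. The same rate holds for aggregating arbitrary estimators of a Gaussian mean.

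## 1 Introduction

Imaging devices, sequencing machines and storage systems produce noisy data, and many denoisers are available for cleaning it. The best choice depends on the clean signal, which is never seen. The denoisers are often black boxes, and there is only one noisy copy on which to both run and compare them.

Ordentlich (2013) asked whether, for a known discrete memoryless channel, any two denoisers can be combined so as to match the better expected loss for all clean words. The natural method estimates both losses without bias and picks the smaller estimate. He showed that this works for restricted denoisers but fails in general. He then solved the problem for the binary symmetric channel by adding a randomization step. To our knowledge, the general question has remained open.

A related problem appears in the work of Verma et al. (2020) on unsupervised sequential selection. They choose among the stages of a classifier cascade without labels. Their key idea is to control an unobservable difference of losses by an observable pairwise disagreement, and to weigh that disagreement against the known cost of moving along the cascade.

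Denoising has no given cascade and no given costs, but our algorithm has analogues of both. The stages are copies of the noisy word with fewer and fewer masked symbols. The cost of a stage is the change in distribution caused by masking one random symbol, which is $O(n^{-1/2})$ for all denoisers. Each unmasking gives feedback on loss differences, and its variance is bounded by pairwise disagreement. Balancing cost against disagreement gives our upper bounds. When no symbol can safely serve as a mask, the problem can be unsolvable.

**Related Work.** *Unsupervised sequential selection:* Hanawal et al. (2017) introduced this problem and its dominance conditions, and Verma et al. (2020) added contexts. Pairwise disagreement appears in both their analysis and ours.

*Universal denoising:* Weissman et al. (2005) compete with sliding-window denoisers. Our loss estimate comes from that literature; see Ordentlich et al. (2013). Slightly perturbing the observation is the idea of Ordentlich (2013), and masking for self-supervision appears in Batson and Royer (2019). Our weight update is the Fixed Share rule of Herbster and Warmuth (1998). The lower bounds use random coding, soft covering (Han and Verdú, 1993) and channel dispersion (Polyanskiy et al., 2010).

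*Aggregation without sample splitting:* In Gaussian noise, regret of order $\sigma^2\log K/n$ per coordinate is attainable for projections (Leung and Barron, 2006) and for affine estimators of bounded operator norm (Bellec, 2018). Bellec and Zhang (2021) treat Lipschitz estimators. Sample cloning (Nemirovski, 2000) allows arbitrary estimators, but compares with their risks at a higher noise level. We allow arbitrary estimators at the true noise level.

## 2 Problem Setting

A channel $\Pi(a\mid u)$ has finite input alphabet $\mathcal X$ and finite output alphabet $\mathcal Z$, and every output is possible under some input. We assume that it is *invertible*, meaning that its rows $\Pi(\cdot\mid u)$ are linearly independent. Let $\beta$ be its smallest positive entry.

The loss is $\Lambda:\mathcal X\times\mathcal Y\to[0,1]$. Either $\mathcal Y$ is finite, or $\mathcal X\subset\mathcal Y=[0,1]$ and $\Lambda(u,y)=(u-y)^2$. Subtracting a function of $u$ does not change regret, so we assume $\min_y\Lambda(u,y)=0$. A denoiser is any map $f:\mathcal Z^n\to\mathcal Y^n$. Logarithms are natural and $K\ge2$.

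> **Unsupervised selection among denoisers $f_1,\dots,f_K$**
> 1. The **environment** fixes $x\in\mathcal X^n$ and draws $Z_i\sim\Pi(\cdot\mid x_i)$ independently.
> 2. The **learner** knows $\Pi$, $\Lambda$ and the denoisers. It sees $Z$ and outputs $g(Z)\in\mathcal Y^n$, possibly at random.
> 3. Neither $x$ nor any loss is revealed.

Write $\gamma_g(x)=\frac1n\sum_i\mathbb E\,\Lambda(x_i,g_i(Z))$ and $\gamma_k=\gamma_{f_k}$. The minimax regret is

$$\mathfrak R_n(K)=\sup_{f_1,\dots,f_K}\ \inf_g\ \sup_x\Big(\gamma_g(x)-\min_k\gamma_k(x)\Big).$$

We call $(\Pi,\Lambda)$ *learnable* if $\mathfrak R_n(2)\to0$. This is the property in Ordentlich's question.

### 2.1 Invertibility Does Not Imply Learnability

**Theorem 1.** *Let $\mathcal X=\mathcal Y=\mathcal Z=\{0,1,2\}$ and $\Pi(a\mid u)=\frac12\mathbf 1\{a\ne u\}$, and let $\Lambda$ be Hamming loss. Then $\Pi$ is invertible, and $\mathfrak R_n(2)\ge1/16$ for every $n\ge1$.*

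All proofs are in the supplementary material.

### 2.2 Dominant Output

Let $S_u=\{a:\Pi(a\mid u)>0\}$.

**Definition 1 (Dominant Output).** The channel has the DO property if there is a map $e:\mathcal Z\to\mathcal Z$ that, for every input $u$, is constant on $S_u$ with a value $e_u\in S_u$.

If one output is possible under all inputs, we can take $e$ to be constant. Hence strictly positive channels, erasure channels and the Z-channel have DO. So does every binary-input channel, because its two supports either share a symbol or are disjoint.

Let $z^{i\to a}$ be the word $z$ with its $i$-th symbol replaced by $a$. *Masking* position $i$ gives $z^{(i)}=z^{i\to e(z_i)}$. For fixed $x$, the word $Z^{(i)}$ is almost surely a function of $Z_{-i}=(Z_j)_{j\ne i}$.

## 3 Loss Differences and Pairwise Disagreement

By invertibility, there is a function $h$ with $\sum_a\Pi(a\mid u')h(u,a)=\mathbf 1\{u=u'\}$. Put $H=\max_a\sum_u|h(u,a)|$, so that $H\ge1$. The loss estimate for denoiser $k$ at position $i$ is

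$$\ell_{i,k}(z)=\sum_u h(u,z_i)\sum_a\Pi(a\mid u)\,\Lambda\big(u,f_{k,i}(z^{i\to a})\big).$$

The disagreement of denoisers $j$ and $k$ at position $i$ is

$$d_{i,jk}(z)=\max_{u,a}\big|\Lambda(u,f_{j,i}(z^{i\to a}))-\Lambda(u,f_{k,i}(z^{i\to a}))\big|\in[0,1].$$

It is observable and does not depend on $z_i$. For Hamming loss, it indicates whether the two outputs differ for some value of $z_i$. For a probability vector $w$, set

$$D_i(w,z)=\tfrac12\sum_{j,k}w_jw_k\,d_{i,jk}(z)^2 .$$

**Lemma 1.** *For all $x,i,j,k$ and $z$,*

$$\mathbb E[\ell_{i,k}(Z)\mid Z_{-i}]=\mathbb E[\Lambda(x_i,f_{k,i}(Z))\mid Z_{-i}],\qquad |\ell_{i,j}(z)-\ell_{i,k}(z)|\le H\,d_{i,jk}(z).$$

The next lemma bounds the cost of one stage. From now on, $\alpha=(n\beta)^{-1/2}$.

**Lemma 2.** *Assume DO, and let $I$ be uniform on $[n]$ and independent of $Z$. For every $x$ and every $F:\mathcal Z^n\to\mathbb R$,*

$$\mathbb EF(Z^{(I)})-\mathbb EF(Z)\le\alpha\sqrt{\mathbb EF(Z)^2}.$$

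## 4 Algorithm for Unsupervised Denoiser Selection: MASK-PD

Assume DO and $\alpha\le1/2$. For a learning rate $\eta>0$, define

$$\mathrm{Upd}(w,\ell)_k=(1-\alpha)\frac{w_k\exp(-\eta\ell_k)}{\sum_jw_j\exp(-\eta\ell_j)}+\frac\alpha K .$$

Given positions $I_1,I_2,\dots$, define weights for every word $z$ by

$$w^0(z)=(1/K,\dots,1/K),\qquad w^{t}(z)=\mathrm{Upd}\big(w^{t-1}(z^{(I_t)}),\ \ell_{I_t}(z)\big),\tag{1}$$

where $\ell_i=(\ell_{i,k})_{k\in[K]}$. To compute $w^t(z)$, mask positions $I_t,\dots,I_1$ in turn. Then undo these steps in reverse order, updating the weights after each one.

> **MASK-PD** (masking cascade with pairwise disagreement)
> 1. **Input:** the noisy word $Z$ and $\eta\in(0,1/H]$. Set $T=\lceil1/\alpha\rceil$.
> 2. Independently draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and $I_1,\dots,I_T$ uniformly from $[n]$.
> 3. For each position $i$, compute $w=w^\tau(Z^{(i)})$ by (1), and output $f_{k,i}(Z)$ with probability $w_k$.
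>
> For squared loss, the *averaging version* outputs $\sum_kw_kf_{k,i}(Z)$ instead.

**Remark 1.** The algorithm uses the denoisers only as black boxes, and calls them $O(K|\mathcal Z|n^{3/2})$ times.

**Remark 2.** The weights at position $i$ do not depend on the noise at position $i$. This keeps the loss estimate unbiased after selection, however unstable the denoisers are.

### 4.1 Regret Analysis of MASK-PD

Define the cost of the cascade as

$$C_n=\frac{2\log K+3}{\sqrt{n\beta}}.$$

**Lemma 3.** *Let $v^t=w^t(Z^{(I_{t+1})})$. For every $x$ and $k$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\langle v^t,\ell_{I_{t+1}}(Z)\rangle-\eta H^2D_{I_{t+1}}(v^t,Z)\Big]\le\gamma_k(x)+\frac{C_n}{\eta}.$$

Let $p(x)=\frac1n\sum_i\mathbb E\max_{j,k}d_{i,jk}(Z)^2\le1$ be the disagreement rate.

**Theorem 2 (Regret Upper Bound).** *Assume DO and $n\ge4/\beta$.*

*(a) For all denoisers and all $x$, the output $g$ of MASK-PD satisfies*

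$$\gamma_g(x)-\min_k\gamma_k(x)\le\frac{C_n}{\eta}+\frac{\eta H^2p(x)}2 .$$

*In particular, $\mathfrak R_n(K)\le H\sqrt{2C_n}$.*

*(b) Suppose that the loss is squared loss, and that each output is possible either under all inputs or under only one. Then $\mathfrak R_n(K)\le4H^2C_n/\beta$.*

The channel condition in (b) holds for binary-input, strictly positive and erasure channels.

### 4.2 A Lower Bound

Take one input symbol $X\sim P$, with output $A$ whose law is $Q$. Put

$$\rho=\mathbb E\min_y\mathbb E[\Lambda(X,y)\mid A],\qquad V=\operatorname{Var}\Big(\log\frac{\Pi(A\mid X)}{Q(A)}\Big).$$

**Theorem 3 (Regret Lower Bound).** *For every $P$ with $\rho>0$,*

$$\mathfrak R_n(K)\ge\frac\rho4\min\Big\{1,\ \frac{\log K}{2\sqrt{8nV/\rho}+2\log(64|\mathcal X|/\rho^2)}\Big\}.$$

*The same holds for real-valued outputs with densities, provided $V<\infty$.*

Call a channel *noisy* if two inputs share an output. For Hamming or squared loss, a noisy channel has $\rho>0$ under the uniform input. If moreover $V=0$, the problem is not learnable. This covers every noisy typewriter channel with an odd alphabet size of at least three, and all of these are invertible.

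Theorems 2 and 3 together give the following.

**Corollary 1.** *Assume DO, and that $\rho>0$ for some $P$. Then $\mathfrak R_n(K_n)\to0$ if and only if $\log K_n=o(\sqrt n)$. Under the conditions of Theorem 2(b),*

$$\mathfrak R_n(K)=\Theta\big(\min\{1,\log K/\sqrt n\}\big),$$

*with constants independent of $n$ and $K$.*

## 5 Gaussian Noise

Now let $x\in\mathbb R^n$ and $Z\sim N(x,\sigma^2\mathrm{Id})$, with $\sigma$ known. Let $\gamma_g(x)=\frac1n\mathbb E\|g(Z)-x\|^2$. Define $\mathfrak R_n(K)$ as before, over all measurable denoisers, with the supremum over those $x$ where $\min_k\gamma_k(x)<\infty$.

**Theorem 4.** *There is a universal $c>0$ such that, for all $n\ge1$ and $K\ge2$,*

$$c\,\sigma^2\min\Big\{1,\frac{\log K}{\sqrt n}\Big\}\le\mathfrak R_n(K)\le\sigma^2\min\Big\{1,\frac{\sqrt2\,(\log K+1)}{\sqrt n}\Big\}.$$

The proof uses a two-stage cascade of Bayes estimators, where the second stage is told which denoiser is best. The loss difference of the two stages equals their squared disagreement. This is the analogue of the identity that Verma et al. (2020) obtain under strong dominance.

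## 6 Conclusion and Future Directions

Matching the better of two arbitrary denoisers is impossible on some invertible channels. Under DO it is possible, and outside trivial cases the number of denoisers that can be matched is exactly $\exp(o(\sqrt n))$.

Three questions are not settled here. We do not classify the channels that have neither DO nor an input law with $V=0$ and $\rho>0$. For Hamming loss and fixed $K$, our bounds under DO place the regret between orders $n^{-1/2}$ and $n^{-1/4}$. Finally, the Gaussian upper bound proves existence and gives no efficient algorithm.

## References

- J. Batson and L. Royer. Noise2Self: Blind denoising by self-supervision. *ICML*, 2019.
- P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 2018.
- P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.
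- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- M. K. Hanawal, C. Szepesvári and V. Saligrama. Unsupervised sequential sensor acquisition. *AISTATS*, 2017.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 2006.
- A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, 2000.
- E. Ordentlich. Denoising as well as the best of any two denoisers. *ISIT*, 2013.
- E. Ordentlich, K. Viswanathan and M. J. Weinberger. Twice-universal denoising. *IEEE Trans. Inf. Theory*, 2013.
- Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.
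- A. Verma, M. K. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sequential selection with contextual information. *NeurIPS*, 2020.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger. Universal discrete denoising: Known channel. *IEEE Trans. Inf. Theory*, 2005.

---

# Supplementary Material

## A Missing Proofs from Section 2

We first prove a lemma used in all the lower bounds. Fix an input law $P$, and draw a codebook $c_1,\dots,c_N$ independently from $P^n$. Send a codeword with a uniformly random index. Let $R(N)$ be the Bayes risk of a denoiser that knows the codebook, averaged over codebooks.

**Lemma 4.** *For every $N\ge1$, $\mathfrak R_n(K)\ge R(KN)-R(N)$.*

*Proof.* Fix a codebook of size $KN$ and split its indices into $K$ consecutive groups of size $N$. Let $f_k$ be a Bayes denoiser for group $k$, and let $k(j)$ be the group containing $j$. For every $g$,

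$$\sup_x\Big(\gamma_g(x)-\min_k\gamma_k(x)\Big)\ge\frac1{KN}\sum_j\gamma_g(c_j)-\frac1{KN}\sum_j\gamma_{k(j)}(c_j).$$

The first average is at least the Bayes risk of the whole codebook. The second is the mean Bayes risk of the groups. So $\mathfrak R_n(K)$ is at least the difference of these Bayes risks, for every codebook. Averaging over codebooks proves the claim. ∎

### A.1 Proof of Theorem 1

The eigenvalues of $\Pi$ are $1,-\frac12,-\frac12$, so it is invertible. Take $P$ uniform, and call a word *compatible* if it differs from $Z$ in every position.

Given $Z$, the transmitted word is uniform on the $2^n$ compatible words. Every other codeword is independently compatible with probability $q=(2/3)^n$, and is then uniform on the same set. The number of compatible indices is therefore $L=1+\mathrm{Bin}(N-1,q)$.

All compatible words have likelihood $2^{-n}$, so the posterior is uniform on the compatible indices. At each position, their symbols are $L$ independent fair choices between two values. The Bayes rule takes a majority vote. Hence

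$$R(N)=\mathbb E\,b(L),\qquad b(l)=\mathbb E\min\{S_l/l,\,1-S_l/l\},\quad S_l\sim\mathrm{Bin}(l,\tfrac12).$$

We have $b(1)=0$ and $b(2)=1/4$. The mean of $l+1$ bits is the average of its leave-one-out means, and $s\mapsto\min\{s,1-s\}$ is concave. By Jensen's inequality, $b$ is nondecreasing.

Let $M\sim\mathrm{Bin}(N-1,q)$ and $M'\sim\mathrm{Bin}(N,q)$ be independent. Keeping only the event $\{M=0,\ M'\ge1\}$ gives

$$R(2N)-R(N)=\mathbb E[b(1+M+M')-b(1+M)]\ge\tfrac14(1-q)^{N-1}\big(1-(1-q)^N\big).$$

Let $N$ be the least integer with $(1-q)^N\le1/2$. Both of the last two factors are then at least $1/2$, and Lemma 4 gives $\mathfrak R_n(2)\ge1/16$. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 1

The inner sum in $\ell_{i,k}(z)$ does not depend on $z_i$. Also, $\mathbb E[h(u,Z_i)\mid Z_{-i}]=\mathbf 1\{u=x_i\}$. Thus

$$\mathbb E[\ell_{i,k}(Z)\mid Z_{-i}]=\sum_a\Pi(a\mid x_i)\,\Lambda\big(x_i,f_{k,i}(Z^{i\to a})\big),$$

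which is the first claim. For each $u$, the inner sums for $j$ and $k$ differ by at most $d_{i,jk}(z)$. Since $\sum_u|h(u,z_i)|\le H$, the second claim follows. ∎

### B.2 Proof of Lemma 2

Let $\pi_i=\Pi(e_{x_i}\mid x_i)$. By DO, $\pi_i\ge\beta$. For every word $z$,

$$\mathbb P(Z^{(i)}=z)=\mathbb P(Z=z)\,\mathbf 1\{z_i=e_{x_i}\}/\pi_i .$$

Hence $\mathbb EF(Z^{(I)})=\mathbb E[\xi F(Z)]$, where $\xi=\frac1n\sum_i\mathbf 1\{Z_i=e_{x_i}\}/\pi_i$. The summands are independent, with mean $1$ and variance at most $1/\beta$. So $\mathbb E(\xi-1)^2\le\alpha^2$. Apply the Cauchy–Schwarz inequality to $\mathbb E[(\xi-1)F(Z)]$. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 3

Fix $x$ and $k$. For a given $t$, abbreviate $v=v^t$, $\ell=\ell_{I_{t+1}}(Z)$ and $D=D_{I_{t+1}}(v,Z)$. Define

$$F_t=-\log w^t_k(Z),\qquad U_t=\frac1{Kw^t_k(Z)},\qquad G_t=-\log v_k .$$

These variables are nonnegative and bounded, since all weights lie in $[\alpha/K,1]$.

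*The exponential update.* Let $r$ be the probability vector with $r_j\propto v_j\exp(-\eta\ell_j)$. By Lemma 1, $\eta|\ell_j-\langle v,\ell\rangle|\le\eta H\le1$, and

$$\sum_jv_j(\ell_j-\langle v,\ell\rangle)^2=\tfrac12\sum_{j,j'}v_jv_{j'}(\ell_j-\ell_{j'})^2\le H^2D.$$

Since $\exp(s)\le1+s+s^2$ for $|s|\le1$,

$$\log\sum_jv_j\exp(-\eta\ell_j)\le-\eta\langle v,\ell\rangle+\eta^2H^2D.$$

Therefore

$$\eta\big(\langle v,\ell\rangle-\ell_k-\eta H^2D\big)\le G_t+\log r_k.\tag{2}$$

*The mixing step.* By (1), $w^{t+1}_k(Z)=(1-\alpha)r_k+\alpha/K$. Equivalently,

$$r_k=w^{t+1}_k(Z)\,\frac{1-\alpha U_{t+1}}{1-\alpha}.$$

As $-\log(1-\alpha)\le2\alpha$ for $\alpha\le1/2$,

$$\log r_k\le-F_{t+1}-\alpha U_{t+1}+2\alpha.\tag{3}$$

*The cost of masking.* Given $I_1,\dots,I_t$, the map $z\mapsto-\log w^t_k(z)$ is a fixed function, and $(Z,I_{t+1})$ keeps its law. Lemma 2 and Jensen's inequality give

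$$\mathbb EG_t\le\mathbb EF_t+\alpha\sqrt{\mathbb EF_t^2}.$$

Now $0\le F_t=\log K+\log U_t\le\log K+\sqrt{U_t}$. By Minkowski's inequality and $\sqrt s\le s+\frac14$,

$$\mathbb EG_t\le\mathbb EF_t+\alpha\big(\log K+\tfrac14+\mathbb EU_t\big).\tag{4}$$

*Summation.* Put $\Phi_t=\mathbb E[F_t+\alpha U_t]\ge0$. Lemma 1 gives $\mathbb E\ell_k=\gamma_k(x)$. Combining (2), (3) and (4),

$$\eta\Big(\mathbb E\big[\langle v,\ell\rangle-\eta H^2D\big]-\gamma_k(x)\Big)\le\Phi_t-\Phi_{t+1}+\alpha\big(\log K+\tfrac94\big).$$

Average over $t=0,\dots,T-1$. Since $\Phi_0=\log K+\alpha$ and $1/T\le\alpha\le\frac12$, the right side averages to at most $\alpha(2\log K+3)=C_n$. ∎

### C.2 Proof of Theorem 2

(a) Given the algorithm's random positions, the weights $w^t(Z^{(i)})$ are almost surely a function of $Z_{-i}$. Also, $I_{t+1}$ is uniform and independent of $(Z,I_1,\dots,I_t)$. By Lemma 1,

$$\gamma_g(x)=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle v^t,\ell_{I_{t+1}}(Z)\rangle .$$

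Since $\mathbb ED_{I_{t+1}}(v^t,Z)\le p(x)/2$, Lemma 3 gives the first bound. If $2C_n\le1$, the choice $\eta=\sqrt{2C_n}/H$ gives the second. Otherwise the second bound exceeds $1$ and is trivial.

(b) First modify each denoiser: whenever $z_i$ is possible under only one input $u$, let it output $u$ at position $i$. This does not increase any $\gamma_k(x)$. Run the averaging version on the modified denoisers, with $\eta=\beta/(4H^2)\le1/H$.

Fix $i$, $Z_{-i}$ and the weights $w$ used at position $i$. Write $y_j(a)=f_{j,i}(Z^{i\to a})$. For each $a$,

$$\Big(x_i-\sum_jw_jy_j(a)\Big)^2=\sum_jw_j(x_i-y_j(a))^2-\tfrac12\sum_{j,k}w_jw_k\big(y_j(a)-y_k(a)\big)^2.\tag{5}$$

Squared loss is $2$-Lipschitz on $[0,1]$, so $d_{i,jk}\le2\max_a|y_j(a)-y_k(a)|$. The modified denoisers can differ only when $a$ is possible under all inputs, and then $\Pi(a\mid x_i)\ge\beta$. Hence

$$\sum_a\Pi(a\mid x_i)\big(y_j(a)-y_k(a)\big)^2\ge\tfrac\beta4\,d_{i,jk}^2 .$$

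Average (5) over $a\sim\Pi(\cdot\mid x_i)$ and use Lemma 1. The conditional expected loss at position $i$ is at most

$$\mathbb E[\langle w,\ell_i(Z)\rangle\mid Z_{-i}]-\tfrac\beta4D_i(w,Z).$$

Since $\beta/4=\eta H^2$, the risk $\gamma_g(x)$ is at most the left side in Lemma 3. The regret is thus at most $C_n/\eta=4H^2C_n/\beta$. ∎

### C.3 Proof of Theorem 3

Let $\imath(c,z)=\sum_i\log\big(\Pi(z_i\mid c_i)/Q(z_i)\big)$. Let $X\sim P^n$ have output $Z$, and put $\mu=\mathbb E\,\imath(X,Z)$. Set

$$v=\sqrt{8nV/\rho},\qquad s=\log(64|\mathcal X|/\rho^2).$$

By Chebyshev's inequality, $\mathbb P(|\imath(X,Z)-\mu|>v)\le\rho/8$. This also holds when $V=0$.

*Small codebooks.* Let $N_0=\lceil\exp(\mu-v-s)\rceil$. Decode to the unique index $j$ with $\imath(c_j,Z)\ge\mu-v$, if there is one. The true index fails this test with probability at most $\rho/8$. Every other index satisfies $\mathbb E\exp\imath(c_j,Z)=1$, so it passes with probability at most $\exp(v-\mu)$. Correct decoding allows zero loss. Thus

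$$R(N_0)\le\rho/8+\exp(-s)\le\rho/4 .$$

*Large codebooks.* Let $N\ge\exp(\mu+v+s)$. For $m\in[0,\infty)^{\mathcal X}$, put $\phi(m)=\min_y\sum_um_u\Lambda(u,y)$. This function is nondecreasing in each coordinate and $1$-Lipschitz in the $\ell_1$ norm. For fixed $z$ and $i$, define

$$\hat m_u=\frac1N\sum_j\exp(\imath(c_j,z))\,\mathbf 1\{c_{j,i}=u,\ \imath(c_j,z)\le\mu+v\}.$$

Without the truncation, the average of $\phi(\hat m)$ over $i$ and $z\sim Q^n$ would equal the Bayes risk of the codebook. With the truncation, it is a lower bound.

Over random codebooks, $\hat m_u$ has mean

$$m_u=\mathbb P\big(X_i=u,\ \imath(X,Z)\le\mu+v\mid Z=z\big)$$

and variance at most $\exp(\mu+v)\,m_u/N\le\exp(-s)\,m_u$. Since $\sum_um_u\le1$,

$$\mathbb E\|\hat m-m\|_1\le\sqrt{|\mathcal X|\exp(-s)}=\rho/8 .$$

The $\ell_1$ distance from $m$ to the law of $X_i$ given $Z=z$ is $\mathbb P(\imath(X,Z)>\mu+v\mid Z=z)$. Its average over $z$ is at most $\rho/8$. The value of $\phi$ at that conditional law averages to $\rho$. Hence $R(N)\ge3\rho/4$.

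*Telescoping.* Let $J=\lceil2(v+s)/\log K\rceil$, so that $K^JN_0\ge\exp(\mu+v+s)$. By Lemma 4,

$$J\,\mathfrak R_n(K)\ge\sum_{j=0}^{J-1}\big(R(K^{j+1}N_0)-R(K^jN_0)\big)\ge\rho/2 .$$

The theorem follows from $J\le2\max\{1,2(v+s)/\log K\}$. For outputs with densities, this argument and Lemma 4 are unchanged. ∎

## D Missing Proofs from Section 5

### D.1 Proof of Theorem 4

By scaling, take $\sigma=1$.

*Lower bound.* Restrict $x$ to $\{0,1\}^n$. Clipping outputs to $[0,1]$ cannot increase the loss. Apply Theorem 3 with $P$ uniform, for which $\rho>0$ and $V<\infty$ are absolute constants.

*Upper bound.* The estimator $g(Z)=Z$ has risk $1$, which gives the first term of the minimum. For the second, put

$$r(x)=n\min_k\gamma_k(x),\qquad \Gamma=\sqrt{2n}\,(\log K+1).$$

We may assume that $r$ is finite somewhere.

*Step 1: finitely supported priors.* Let $X$ have finite support in $\{r<\infty\}$. Let $Z=X+W$, with $W$ standard Gaussian and independent of $X$. Let $B$ be the least index attaining $r(X)$. For each $b$ of positive probability, define

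$$m(z)=\mathbb E[X\mid Z=z],\quad m_b(z)=\mathbb E[X\mid Z=z,B=b],\quad p_b(z)=\mathbb P(B=b\mid Z=z).$$

Conditional means are optimal, so $\mathbb E\|m_B(Z)-X\|^2\le\mathbb E\|f_B(Z)-X\|^2=\mathbb E\,r(X)$. By orthogonality, the loss difference equals the squared disagreement:

$$\mathbb E\|m(Z)-X\|^2-\mathbb E\|m_B(Z)-X\|^2=\mathbb E\|m_B(Z)-m(Z)\|^2.\tag{6}$$

Differentiating the Gaussian densities gives $\nabla\log p_b=m_b-m$. The Hessian of $\log p_b$ is a difference of conditional covariance matrices, so the gradient and Hessian are both bounded. Let $\Delta$ denote the Laplacian. Since $\sum_bp_b=1$,

$$\sum_bp_b\,\Delta\log p_b=\sum_b\Delta p_b-\sum_bp_b\|\nabla\log p_b\|^2=-\sum_bp_b\|m_b-m\|^2 .$$

Take expectations, and then integrate by parts twice in $W$, conditionally on $X$. This gives

$$\mathbb E\|m_B(Z)-m(Z)\|^2=-\mathbb E\big[(\Delta\log p_B)(Z)\big]=-\mathbb E\big[(\|W\|^2-n)\log p_B(Z)\big].\tag{7}$$

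This calculation is a relative of the I-MMSE identity of Guo et al. (2005).

Let $U=1/(Kp_B(Z))$. Then $\mathbb EU\le1$ and $0\le-\log p_B(Z)\le\log K+\sqrt U$. Since $\operatorname{Var}\|W\|^2=2n$, the Cauchy–Schwarz inequality bounds (7) by $\Gamma$. Together with (6),

$$\mathbb E\|m(Z)-X\|^2\le\mathbb E\,r(X)+\Gamma.\tag{8}$$

*Step 2: finitely many means.* Let $E\subset\{r<\infty\}$ be finite, and let $\delta>0$. Consider the vectors in $\mathbb R^E$ that dominate $(n\gamma_g(x)-r(x))_{x\in E}$ for some $g$. They form a nonempty convex set, because risk is convex in $g$.

Suppose this set missed the open convex set of vectors whose coordinates are all below $\Gamma+\delta$. A separating hyperplane would then give a prior on $E$ under which every $g$ has mean excess at least $\Gamma+\delta$. This contradicts (8). So some $g$ satisfies $n\gamma_g\le r+\Gamma+\delta$ on $E$.

*Step 3: all means.* Fix $x_0$ with $r(x_0)<\infty$, and work in the Hilbert space $L^2(N(x_0,\mathrm{Id});\mathbb R^n)$. For $r(x)<\infty$ and $\delta>0$, let

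$$\mathcal G_{x,\delta}=\{g:\ n\gamma_g(x)\le r(x)+\Gamma+\delta\}.$$

All the Gaussian laws involved have the same null sets. Fatou's lemma along almost everywhere convergent subsequences therefore shows that each $\mathcal G_{x,\delta}$ is closed. Being convex, it is also weakly closed.

The set $\mathcal G_{x_0,1}$ is bounded, and hence weakly compact. By Step 2, applied with $x_0\in E$, the family has the finite intersection property. So some $g$ lies in all of these sets, and it satisfies $\gamma_g(x)\le\min_k\gamma_k(x)+\Gamma/n$ for every $x$. ∎
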